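# A SHORT PROOF OF WILCZYŃSKI'S THEOREM ON MINIMAX PREDICTION UNDER RANDOM SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample is observed from an arbitrary unknown distribution. Its size is random, independent of the observations, and has a known law. Wilczyński found a minimax predictor, under quadratic loss, for the sum of a bounded vector function over a future sample of fixed size. We give a short, self-contained proof of his theorem in its full generality. It needs neither a game-theoretic minimax theorem nor the Dirichlet process. Its tools are the bias–variance identity and Dirichlet's integral over a simplex.

*Mathematics Subject Classification.* 62C20; Secondary 62G05.

*Key words and phrases.* Minimax prediction, random sample size, maximal variance, empirical distribution.

## 1. Introduction

Let $\mathcal P$ be the set of all probability measures on a measurable space $(\mathcal Y,\mathcal B)$, and let $z:\mathcal Y\to\mathbb R^k$ be bounded and measurable. The variables $U_0,U_1,\dots$ and $V_1,\dots,V_m$ are independent, with a common unknown law $P\in\mathcal P$. The sample size $N$ is independent of them, and the probabilities $f(n)=\Pr(N=n)$, $n\ge0$, are known. A predictor of $Y^m=\sum_{j=1}^m z(V_j)$ is any measurable $\mathbb R^k$-valued function $d=d(N,U_1,\dots,U_N)$. Its risk is

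$$R(d,P)=E_P\|d-Y^m\|^2,\qquad \|x\|^2=x^TCx,$$

where the given matrix $C$ is symmetric, nonnegative definite and possibly singular. Wilczyński [13] showed that $\sup_P R(d,P)$ is minimized by a rule which shrinks the sample mean towards a fixed vector $p_0$. The theorem is his, and this note contributes only a simpler proof.

The earliest result of this type known to us is due to Hodges and Lehmann [5], who estimated the mean of a distribution on $[0,1]$ by reduction to the binomial model. Steinhaus [9] and Trybuła [10] treated multinomial probabilities. Random sample sizes in the multinomial model were studied by He [4] for estimation and by Jokiel-Rokita [6] for prediction. For vector means and a fixed sample size, nonparametric estimation was treated by Dykstra [2] and Wilczyński [11], both using Ferguson's Dirichlet process [3]. The corresponding prediction problem is the subject of [12].

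The only earlier proof we know of the full theorem is the one in [13]. Its upper bound depends on a saddle-point result imported from [11], where it is derived from Nikaido's minimax theorem. Its lower bound uses the existence of the Dirichlet process, its posterior, and formulas for its first and second moments. A further family of such processes, with total mass tending to zero, is needed when an empty sample is very likely.

We keep the usual plan of matching an upper bound with an average risk, but use none of those results. The upper bound comes from mixing two distributions. For the lower bound, the formula for the expected sample variance reduces the problem to $r$ equally weighted points. One symmetric density on the simplex then suffices, and only first moments are computed. The case of a very likely empty sample takes one line, using point masses.

These devices have precedents. Taking the lower bound from a finitely supported submodel is the idea of [5], and the Dirichlet prior for a multinomial model is classical (see [4], [9], [10]). Perturbing an extremal measure by mixing is familiar from optimal design [7]. The inequality it gives here has a known geometric meaning [1], [8], recalled in Section 4.

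## 2. The minimax predictor

Following the notation of [13], write

$$Z=z(U_0),\qquad p=E_PZ,\qquad R_1(P)=E_P\|Z-p\|^2,\qquad X^n=\sum_{j=1}^n z(U_j).$$

Put $\sigma^2=\sup_{P\in\mathcal P}R_1(P)$, which is finite. Choose any sequence $(P_j)$ with $R_1(P_j)\to\sigma^2$, and let $p_0$ be any cluster point of the bounded sequence $p_j=E_{P_j}Z$.

For $m>1$ the amount of shrinkage is determined by the function

$$F(A)=1-mf(0)+m\sum_{n=1}^\infty\frac{n-A^2}{(n+A)^2}\,f(n),\qquad A\ge0. \tag{1}$$

Each fraction in (1) lies in $[-1,1]$, has derivative $-2n(A+1)/(n+A)^3<0$, and tends to $-1$ as $A\to\infty$. Thus $F$ is continuous and tends to $1-m<0$, and it is strictly decreasing unless $f(0)=1$, when it is constant. If $F(0)\ge0$, let $A_0$ be the unique zero of $F$. Otherwise let $A_0=0$. In either case

$$F(A_0)\le0,\quad\text{with equality if }A_0>0. \tag{2}$$

This is the constant of [13]: condition (5) of that paper is $F(0)\ge0$, and its equation (6) is $F(A)=0$. The root is called positive there, but in the boundary case $F(0)=0$ it has to be read as $0$.

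**Theorem 1** (Wilczyński [13]). *For $m>1$ put*

$$d^0=\begin{cases} m\,\dfrac{X^N+A_0p_0}{N+A_0}, & N>0,\\[2mm] mp_0, & N=0,\end{cases}\qquad\quad \kappa=m^2\Big[f(0)+\sum_{n=1}^\infty\frac{A_0^2f(n)}{(n+A_0)^2}\Big]. \tag{3}$$

*For $m=1$ put $d^0=p_0$ and $\kappa=1$. Then $d^0$ is a minimax predictor of $Y^m$, and*

$$\sup_{P\in\mathcal P}R(d^0,P)=\inf_d\,\sup_{P\in\mathcal P}R(d,P)=\kappa\sigma^2 .$$

## 3. Proof of the main result

For a bounded random vector $\xi$ and a constant vector $a$, the bias–variance identity reads

$$E\|\xi-a\|^2=E\|\xi-E\xi\|^2+\|E\xi-a\|^2. \tag{4}$$

Applied to $Y^m$ conditionally on the data, it gives, for every predictor $d$,

$$R(d,P)=mR_1(P)+E_P\|d-mp\|^2. \tag{5}$$

For $m>1$, let $d_a$ be the rule (3) with $a\in\mathbb R^k$ in place of $p_0$. By (4) and (5),

$$R(d_a,P)=mR_1(P)+m^2f(0)\|p-a\|^2+m^2\sum_{n=1}^\infty\frac{nR_1(P)+A_0^2\|p-a\|^2}{(n+A_0)^2}\,f(n).$$

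Substituting $\|p-a\|^2=E_P\|Z-a\|^2-R_1(P)$ turns this into

$$R(d_a,P)=\kappa\,E_P\|Z-a\|^2+mF(A_0)R_1(P). \tag{6}$$

**The upper bound.** Fix $P\in\mathcal P$ and $0<t<1$. Under the mixture $(1-t)P_j+tP$, the mean of $Z$ is $b_j=(1-t)p_j+tp$. This mixture belongs to $\mathcal P$, so the definition of $\sigma^2$ and (4) give

$$\sigma^2\ \ge\ (1-t)E_{P_j}\|Z-b_j\|^2+tE_P\|Z-b_j\|^2\ \ge\ (1-t)R_1(P_j)+tE_P\|Z-b_j\|^2 .$$

Pass to the limit along a subsequence with $p_j\to p_0$, subtract $(1-t)\sigma^2$, and divide by $t$. The result is $E_P\|Z-(1-t)p_0-tp\|^2\le\sigma^2$. Letting $t\to0$, we get

$$E_P\|Z-p_0\|^2\le\sigma^2 . \tag{7}$$

Hence $R(d^0,P)\le\kappa\sigma^2$. For $m=1$ this is (7) itself, and for $m>1$ it follows from (2), (6) and (7).

**The lower bound.** Fix any predictor $d$ and put $\rho=\sup_PR(d,P)$. It is enough to prove that

$$\rho\ge\kappa R_1(Q)\qquad\text{whenever}\qquad Q=\frac1r\sum_{i=1}^r\delta_{y_i}, \tag{8}$$

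where $r\ge2$, the points $y_i\in\mathcal Y$ need not be distinct, and $\delta_y$ is the point mass at $y$. To see this, write $q=E_QZ$ and draw $y_1,\dots,y_r$ independently from any $P\in\mathcal P$. Then

$$R_1(Q)=\frac1r\sum_{i=1}^r\|z(y_i)-p\|^2-\|q-p\|^2$$

has expectation $(1-1/r)R_1(P)$. So (8) implies $\rho\ge\kappa(1-1/r)R_1(P)$ for all $r$ and $P$, and therefore $\rho\ge\kappa\sigma^2$.

If $m=1$, then (8) is immediate from (5).

If $m>1$ and $A_0=0$, average the risk over the point masses and keep only the event $N=0$. On that event $d$ is a constant $d(0)$, so by (4)

$$\rho\ \ge\ \frac1r\sum_{i=1}^rR(d,\delta_{y_i})\ \ge\ f(0)\,E_Q\|d(0)-mZ\|^2\ \ge\ m^2f(0)R_1(Q)=\kappa R_1(Q).$$

Finally let $m>1$ and $A_0>0$. On the simplex $S=\{\theta\in(0,1)^r:\sum_i\theta_i=1\}$ we have Dirichlet's integral

$$\int_S\prod_{i=1}^r\theta_i^{\alpha_i-1}\,d\theta_1\cdots d\theta_{r-1}=\frac{\Gamma(\alpha_1)\cdots\Gamma(\alpha_r)}{\Gamma(\alpha_1+\dots+\alpha_r)},\qquad \alpha_1,\dots,\alpha_r>0.$$

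Since $\Gamma(x+1)=x\Gamma(x)$, the mean of $\theta_i$ under the density proportional to this integrand is $\alpha_i/(\alpha_1+\dots+\alpha_r)$.

Draw $\theta$, independently of $N$, from this density with all $\alpha_i=A_0/r$. Put $P_\theta=\sum_i\theta_i\delta_{y_i}$ and $p_\theta=\sum_i\theta_iz(y_i)$. Generate the sample from $P_\theta$ by drawing $N$ independent labels from $\{1,\dots,r\}$ with probabilities $\theta_1,\dots,\theta_r$ and recording the corresponding points. A sequence of labels in which $i$ occurs $n_i$ times has likelihood proportional to $\prod_i\theta_i^{n_i}$. Given $N$ and the labels, the density of $\theta$ therefore has the same form, with $\alpha_i=n_i+A_0/r$. The conditional mean of $mp_\theta$ is thus

$$m\sum_{i=1}^r\frac{n_i+A_0/r}{N+A_0}\,z(y_i)=m\,\frac{X^N+A_0q}{N+A_0}=d_q,$$

including when $N=0$. Under the same conditioning $d$ is constant, so (4) yields $E\|d-mp_\theta\|^2\ge E\|d_q-mp_\theta\|^2$. Now use (5), then (6) with $F(A_0)=0$, and then $E\theta_i=1/r$:

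$$\rho\ \ge\ E\,R(d,P_\theta)\ \ge\ E\,R(d_q,P_\theta)=\kappa\,E\sum_{i=1}^r\theta_i\|z(y_i)-q\|^2=\kappa R_1(Q).$$

This establishes (8) in all cases, and Theorem 1 follows. $\square$

## 4. Examples

Inequality (7) also helps to locate $p_0$. Taking $P=\delta_y$ shows that $\|z(y)-p_0\|\le\sigma$ for all $y$. Conversely, suppose that $\|z(y)-a\|\le s$ for all $y$. Then $R_1(P_j)+\|p_j-a\|^2\le s^2$ by (4), and so

$$\sigma^2+\|p_0-a\|^2\le s^2 .$$

Thus $\sigma$ is the smallest radius of a $\|\cdot\|$-ball containing $z(\mathcal Y)$, and $p_0$ is its centre, unique up to the kernel of $C$. This description of the maximal variance appears in Audenaert [1, Theorem 3] for finite planar sets and in Lim and McCann [8, Theorem 1.1(b)] for compact Euclidean sets.

**Example 1.** Let $k=1$ and $C=1$. The smallest ball is the interval $[\inf z,\sup z]$. Hence $p_0=(\inf z+\sup z)/2$, and the minimax risk is $\kappa(\sup z-\inf z)^2/4$.

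**Example 2.** In Example 1 take $\inf z=0$, $\sup z=1$ and $m=2$, and let $f(0)=\varepsilon$, $f(1)=1-\varepsilon$. Then $F(A)=(3-4\varepsilon-A)/(1+A)$, so $A_0=\max(3-4\varepsilon,0)$. The minimax risk is $\frac12+\frac1{16(1-\varepsilon)}$ for $\varepsilon\le\frac34$, and $\varepsilon$ for $\varepsilon\ge\frac34$. The boundary case $F(0)=0$ mentioned in Section 2 occurs at $\varepsilon=\frac34$.
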